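\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{{\bf D}}
\newcommand{\A}{{\bf A}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}}

\begin{document}
\title{On the optimal combination of noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral moments of a matrix can be estimated from repeated noisy observations by stacking these into one large matrix. For Gaussian noise, Ryan showed that the most square stacking is the best one. We determine the optimal mean squared error among all estimators, for non-Gaussian noise and for matrices of growing size. An explicit unbiased estimator, built on the Pitman estimate of each entry, is exactly minimax for a normalized loss, and has smaller variance than every stacking in the Gaussian case. When the number of observations grows, however slowly compared with the matrix size, it attains the local minimax risk with the exact constant. For regular noise this constant is also attained without knowledge of the noise distribution. When the number of observations is fixed and the matrix grows, we find the exact local minimax risk as well. It is not governed by the Fisher information. It involves both the Pitman variance and the variances of locally best unbiased estimators, with weights which depend on the singular vectors.
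\end{abstract}

\section{Introduction}
The spectrum of a matrix seen only through noise is needed in channel capacity estimation~\cite{capacity} and in the estimation of effective rank~\cite{tv}. One route to the spectrum of an $n\times N$ matrix $\D$ goes through the moments
\[
 D_p=\frac1n\Tr\left(\left(\frac1N\D\D^H\right)^p\right),
\]
for which unbiased estimators are available under Gaussian noise~\cite{finitedim}. Ryan~\cite{ryan} applied these estimators to $L=L_1L_2$ observations arranged as an $L_1\times L_2$ block matrix. His main theorem says that the variance is least for the most square block matrix. For fixed $n,N$ and $p\ge2$, the least variance is
\begin{equation}\label{ryanlimit}
 \frac{2p^2}{nNL}D_{2p-1}+o(L^{-1}).
\end{equation}
He left open both non-linear combinations of the observations and non-Gaussian noise. We address the two together:

{\em 1) How small can the mean squared error be, when any function of the observations may be used?\\
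2) How does the answer depend on the noise distribution and on the size of the matrix?}

The closest later work is that of Th\'epaut and Verzelen~\cite{tv}. They bound the variance of the Gaussian unbiased estimator, find the minimax rate for even Schatten norms, and extend the rate to subgaussian noise, all up to constant factors. Exact constants for smooth functionals were obtained by Koltchinskii and Zhilova~\cite{kz} for Gaussian noise, and by Koltchinskii and Wahl~\cite{kw} for smooth log-concave noise. The efficiency result in~\cite{kw} requires the dimension, here of order $nN$, to be at most $L^\alpha$ with $\alpha<1$, and its constant comes from the Fisher information. Those authors conjecture that their maximum likelihood estimator can be replaced by Pitman's. The Fisher information also gives the gain from entrywise preprocessing in spiked models~\cite{jcl}.

We give the exact asymptotic answer to both questions when $n=O(N)$, the spectrum is bounded, and either $L$ or $N$ grows. The noise density need not be smooth or log-concave. If $L\to\infty$, the factor $1/L$ in (\ref{ryanlimit}) is replaced by the variance of the Pitman estimator, which can be of order $L^{-2}$, and no relation between $L$ and $N$ is needed. If $L$ is fixed, derivatives of $D_p$ of all orders contribute, and three constants of the noise appear. For instance, with one observation in Laplace or logistic noise, no preprocessing improves on a polynomial estimator, in contrast to the spiked case.

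Several ingredients are classical. These are the Pitman estimator~\cite{pitman,portstone} and the proof of its minimaxity~\cite{gs}, locally best unbiased estimation~\cite{barankin}, and adaptation to symmetric noise~\cite{stone}. The bias corrections we use go back to~\cite{kz,kw,zlz}, among others. That information bounds in mixture models are variances of conditionally unbiased statistics is known~\cite{vdv,zhang}. Those results concern sums over the coordinates, such as $D_1$, and our lower bound for fixed $L$ builds on this idea.

Section~\ref{essentials} introduces the model and the constants, and Section~\ref{results} contains the main results. The estimator is constructed in Section~\ref{estimator}, and Section~\ref{examples} treats some particular noise distributions. The proofs are in the appendices.

\section{Background essentials}\label{essentials}
Matrices are written in boldface. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Euclidean norm of an array or the $L^2$ norm of a random variable. The entries of $\D$ are $d_e$, with $e=(i,j)$, and $\A=\D/\sqrt N$. The integer $p\ge1$ is fixed.

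\subsection{The additive model}
We observe
\[
 {\bf Y}_\ell=\D+{\bf X}_\ell,\qquad 1\le\ell\le L,
\]
where all noise entries are independent with law $\mu$. Throughout, {\em $\mu$ has a density on $\C$, has unit variance and finite moments of all orders, and is invariant under multiplication by $\ii$.} The invariance holds for circular noise, and for noise with i.i.d. symmetric real and imaginary parts. The observations of entry $e$ form a vector $y_e=d_e\one+x_e\in\C^L$. We let $x$ denote a generic noise vector.

A sequence of problems $(n,N,L,\D^0)$ is called {\em bounded} if $n\le MN$ and $\|\D^0\|\le M\sqrt N$ for a fixed $M$. The moments of $\D^0$ are $D^0_k$. The scaled local minimax risk is
\[
 {\cal R}_\epsilon=nN\,\inf_{\widehat D}\ \sup_{\|\D-\D^0\|\le\epsilon\sqrt N}\E(\widehat D-D_p)^2,
\]
where $\widehat D$ ranges over all measurable functions of the observations.

\subsection{Constants of the noise}
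A vector $y\in\C^L$ is determined by its mean $m(y)$ and its residual $r(y)=y-m(y)\one$. The Pitman estimator and its error are
\[
 T(y)=m(y)-\E[m(x)\mid r(x)=r(y)],\qquad \Delta=T(x).
\]
Thus $T$ has the least mean squared error among estimators of the form $m-\psi(r)$. We choose a version with $T(\ii y)=\ii T(y)$, and set
\[
 \tau_L=\E|\Delta|^2,\qquad \upsilon_L=\Var(|\Delta|^2).
\]
Since $\Delta$ has a density, $0<\tau_L\le1/L$. Averaging over blocks gives $\tau_L\le\tau_\ell/\lfloor L/\ell\rfloor$, so $L\tau_L$ converges to $\tau_\infty=\inf_\ell\ell\tau_\ell$. This limit is the trace of the inverse Fisher information of $\mu$~\cite{portstone}.

\begin{definition}
Let ${\cal N}$ be the space of measurable functions $u(y)=u(m,r)$ such that $\E u(z\one+x)=0$ for all $z\in\C$, and such that $u(\cdot,r)$ is a Schwartz function, with each seminorm bounded uniformly in $r$. Set
\[
 \beta_L=\inf_{u\in{\cal N}}\E|\Delta+u(x)|^2,\qquad
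 \gamma_L=\inf_{u\in{\cal N}}\E\big||\Delta|^2-\tau_L+u(x)\big|^2 .
\]
\end{definition}
These are variances at $z=0$ of locally best unbiased estimators of $z$ and $|z|^2$. Clearly $\beta_L\le\tau_L$ and $\gamma_L\le\upsilon_L$.

\subsection{Constants of the matrix}
Put $F(\D)=\sqrt{nN}\,D_p$. Let $F^{(k)}$ be the tensor of $k$-th derivatives of $F$ in the variables $d_e,\bar d_e$. Each of its $k$ slots is indexed by an entry and a choice between $d_e$ and $\bar d_e$. Define
\[
 a_e=\frac{\partial F}{\partial d_e}=\frac p{\sqrt n}\overline{((\A\A^H)^{p-1}\A)_e},\qquad
 w_k=\frac{\|F^{(k)}\|_2^2}{k!},
\]
\[
 \kappa=\sum_e\Big(\frac{\partial^2F}{\partial d_e\partial\bar d_e}\Big)^2
 =\frac{p^2}{nN}\sum_{i,j}\Big(\sum_{l=0}^{p-1}((\A\A^H)^l)_{ii}((\A^H\A)^{p-1-l})_{jj}\Big)^2,
\]
\[
 V(\D;s,t)=\sum_{k=1}^{2p}s^kw_k+(t-s^2)\kappa .
\]
We have $w_1=2\sum_e|a_e|^2=2p^2D_{2p-1}$. By Lemma~\ref{expansion} below, the numbers $w_k/(nN)$ are the homogeneous parts of the Gaussian variance in~\cite[Lemma 2]{ryan}, so they are polynomials in the moments. The part of $w_1$ carried by large entries is
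\[
 \lambda_K(\D)=2\sum_{e:\ nN|a_e|^2>K}|a_e|^2 .
\]
\begin{definition}
A bounded sequence with $N\to\infty$ has localized mass $\lambda$ if
$\lim_{K\to\infty}\limsup|\lambda_K(\D^0)-\lambda|=0$.
\end{definition}
Since $\lambda_K$ is bounded and monotone in $K$, the localized mass always exists along a subsequence. For diagonal matrices it is $\lim w_1$, and for Fourier matrices it is zero.

\section{Statement of the main results}\label{results}
The estimator $\widehat D^*_p$ of Section~\ref{estimator} is a polynomial in the Pitman estimates $T(y_e)$. We denote its variance by $v^*(\D)$, and the variance of the stacking estimator of~\cite{ryan} by $v_{L_1,L_2}(\D)$. The first result involves no limits.

\begin{theorem}\label{finite}
For all $n,N,L$, the estimator $\widehat D^*_p$ is unbiased, and
\begin{equation}\label{exactminimax}
 \inf_{\widehat D}\sup_{\D}\frac{\E(\widehat D-D_p)^2}{v^*(\D)}=1 .
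\end{equation}
For Gaussian noise and $L=L_1L_2\ge2$, we have $v^*(\D)<v_{L_1,L_2}(\D)$ for every $\D$. The difference equals $(L-1)/(nNL^2)$ for $p=1$, and for $p\ge2$
\begin{equation}\label{gap}
 v_{L_1,L_2}(\D)-v^*(\D)\ge\frac{p^2D_{2p-2}}{nNL^2}\Big(L_2-1+\frac nN(L_1-1)\Big).
\end{equation}
\end{theorem}

The supremum in (\ref{exactminimax}) is approached at strong signals. The next two theorems give the optimal risk near any given matrix.

\begin{theorem}\label{manyobs}
Assume that $\tau_L\ge L^{-a}$ for some $a$ and all large $L$. Along every bounded sequence with $L\to\infty$, where $n$ and $N$ may be fixed or grow at any speed,
\[
 nNv^*(\D^0)=\tau_L\big(2p^2D^0_{2p-1}+o(1)\big),\qquad
 \lim_{\epsilon\to0}\limsup\Big|\frac{{\cal R}_\epsilon}{\tau_L}-2p^2D^0_{2p-1}\Big|=0 .
\]
There is also an estimator which depends neither on $\mu$ nor on $\D^0$, is unbiased for every $\mu$, and has variance
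$(2p^2\tau_\infty D^0_{2p-1}+o(1))/(nNL)$ along every such sequence.
\end{theorem}

The last estimator is thus optimal whenever $\tau_\infty>0$. The assumption on $\tau_L$ holds in that case. It also holds for every density of bounded variation: a shift by $c/L$ then changes the law of $x$ by at most $1/2$ in total variation, which forces $\tau_L\ge c'L^{-2}$.

\begin{theorem}\label{fewobs}
Fix $L$, and assume:

(H) every point of $\C$ is a sum of $L$ points at which the characteristic function of $\mu$ is nonzero.

Along every bounded sequence with $N\to\infty$ and localized mass $\lambda$,
\begin{equation}\label{mainformula}
 \lim_{\epsilon\to0}\limsup\big|{\cal R}_\epsilon-V(\D^0;\beta_L,\gamma_L)-(\tau_L-\beta_L)\lambda\big|=0 .
\end{equation}
Moreover, $nNv^*(\D^0)=V(\D^0;\tau_L,\upsilon_L)+O(N^{-1/2})$.
\end{theorem}

Condition (H) holds for all $L$ if the characteristic function has no zeros. It holds for all $L\ge2$ if $\mu$ has an exponential moment, since the zeros then form a closed nowhere dense set.

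When $\beta_L=\tau_L$ and $\gamma_L=\upsilon_L$, the single estimator $\widehat D^*_p$ is optimal near every matrix. This happens for Gaussian noise, and for $L=1$ under (H). In general, the estimator with which we attain (\ref{mainformula}) depends on the centre $\D^0$.

\section{Formulation of the estimator}\label{estimator}
All estimators in this paper come from one construction.
\begin{definition}
A rule for entry $e$ is a linear map $G_e$ from polynomials in $z,\bar z$ of degree at most $2p$ to square integrable functions of $y_e$, such that $G_e1=1$, $G_e\bar q=\overline{G_eq}$, and $\E G_eq=q(d_e)$ for every value of $d_e$. Given a rule for each entry, $\widehat F$ is obtained by replacing, in each monomial of $F$, the factor $d_e^a\bar d_e^b$ belonging to $e$ by $G_e(z^a\bar z^b)$.
\end{definition}

The operator ${\cal B}q=\E q(\cdot+\Delta)-q$ lowers the degree of a polynomial. Hence $I+{\cal B}$ has the inverse ${\cal A}=\sum_{k\ge0}(-{\cal B})^k$. The {\em Pitman rule} is
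\[
 G_eq=({\cal A}q)(T(y_e)),
\]
and $\widehat D^*_p=\widehat F/\sqrt{nN}$ for this rule. For example, if ${\bf T}$ is the matrix with entries $T(y_e)$,
\[
 nN^2\widehat D^*_2=\Tr(({\bf TT}^H)^2)-2\tau_L(n+N)\Tr({\bf TT}^H)+nN\big((n+N+1)\tau_L^2-\upsilon_L\big).
\]
For Gaussian noise, ${\bf T}$ is the mean of the observations, and $\widehat D^*_p$ is the known Hermite estimator~\cite{finitedim,tv} applied to this mean. That it then has least variance among unbiased estimators is an instance of the Lehmann--Scheff\'e theorem. It differs from the averaging in~\cite{ryan}, where $L$ separate estimates are averaged.

A multi-index $\alpha$ assigns a pair $\alpha_e=(a,b)$ of nonnegative integers to each entry, and $\Z^\alpha$ is the product of the corresponding factors $z_e^a\bar z_e^b$. Its degree is $|\alpha|$, and its support is $\{e:\alpha_e\neq0\}$. Define $c_\alpha(\D)$ by
\[
 F(\D+\Z)=\sum_\alpha c_\alpha(\D)\Z^\alpha .
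\]
Then $w_k=\sum_{|\alpha|=k}\alpha!\,|c_\alpha|^2$.

\begin{lemma}\label{expansion}
Let $\xi_{e,ab}=G_e[(z-d_e)^a(\bar z-\bar d_e)^b]$ and $\xi_\alpha=\prod_e\xi_{e,\alpha_e}$. For any rules,
\begin{equation}\label{error}
 \widehat F-F(\D)=\sum_{\alpha\ne0}c_\alpha(\D)\xi_\alpha .
\end{equation}
The terms are centred, and terms with different supports are orthogonal. For the Pitman rule, with $\Delta_e=T(x_e)$,
\[
 \xi_{e,10}=\Delta_e,\qquad \xi_{e,11}=|\Delta_e|^2-\tau_L,\qquad \E|\xi_\alpha|^2\le C_p\E|\Delta|^{2|\alpha|}.
\]
For Gaussian noise, $nNv^*=\sum_{\alpha\neq0}\alpha!\,|c_\alpha|^2L^{-|\alpha|}=\sum_kL^{-k}w_k$.
\end{lemma}

\section{Examples}\label{examples}
\subsection{One observation, and Gaussian noise}
Let $L=1$ and assume (H). Taking Fourier transforms in $\E u(z+x)=0$ shows that ${\cal N}=\{0\}$. The optimal risk is therefore $V(\D^0;1,\E|x|^4-1)$, and $\widehat D^*_p$ attains it. It depends on the noise only through the fourth moment, however large the Fisher information is. This covers noise with independent Laplace or logistic real and imaginary parts.

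For Gaussian noise and any $L$, $m(x)$ and $r(x)$ are independent. The same argument shows that $\E[u(x)\mid m(x)]=0$ for $u\in{\cal N}$. Hence $\beta_L=\tau_L=1/L$ and $\gamma_L=\upsilon_L=1/L^2$.

\subsection{Logistic noise}
With independent logistic parts, $\beta_L$ exceeds the Cram\'er--Rao value $\tau_\infty/L$ for every $L$. Indeed, let $g_*$ be the score at $z=0$ multiplied by the inverse information. Every unbiased estimator $g$ of $z$ with finite variance satisfies $\E|g(x)-g_*(x)|^2=\E|g(x)|^2-\tau_\infty/L$. If $\beta_L=\tau_\infty/L$, then $g_*$ is an $L^2$ limit of unbiased estimators. Each likelihood ratio is bounded, so $g_*$ is unbiased on all of $\C$. This is impossible, since $g_*$ is bounded.

\subsection{Uniform noise}
Let $\mu$ be uniform on a square with sides parallel to the axes. Then $T$ is the coordinatewise midrange, and $\tau_L=6/((L+1)(L+2))$. By Theorem~\ref{manyobs}, the optimal error is
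\[
 \frac{12p^2D^0_{2p-1}+o(1)}{nNL^2},
\]
which is of smaller order than (\ref{ryanlimit}).

Now fix $L\ge2$. Rounding both coordinates of the first observation to the nearest multiple of the side length gives an unbiased estimator of $z$. Its second moment under the prior of Lemma~\ref{priorlemma} tends to zero with $\rho$, so that lemma gives $\beta_L=0$. For $n=N$, the matrix $\sqrt N{\bf I}_N$ and the Fourier matrix with unimodular entries have the same singular values and the same $V$. By (\ref{mainformula}), the limiting risk at the first exceeds that at the second by $2p^2\tau_L$.

\section{Conclusion and further work}
We have found the optimal error for estimating spectral moments among all ways of combining the observations. With many observations, one should compute the Pitman estimate of each entry and then remove the bias. With a fixed number of observations, the Pitman variance is the cost of the large entries of the gradient, while locally best unbiased variances determine the rest.

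We have not determined the best risk for fixed $L\ge2$ when the singular vectors are completely unknown. We have also not treated adaptation to unknown noise for fixed $L$, or the model $\D{\bf X}_1+{\bf X}_2$ simulated in~\cite{ryan}. Theorem~\ref{manyobs} agrees with the conjecture in~\cite{kw}, but does not settle it for general smooth functionals.

\appendices
\section{The proofs of Lemmas~\ref{expansion}, \ref{derivatives} and~\ref{bayes}}
Constants $C$ may depend on $p,M,\mu$, and in Appendix~\ref{appfew} also on $L$. They never depend on $n$ or $N$.

To prove Lemma~\ref{expansion}, apply the linear map $\bigotimes_eG_e$ to the Taylor expansion of $F$ at $\D$. This gives (\ref{error}). The $\xi_{e,ab}$ with $a+b>0$ are centred and are independent for different $e$, which gives the orthogonality. Since ${\cal A}$ commutes with translations, the Pitman rule has $\xi_{e,ab}=({\cal A}z^a\bar z^b)(\Delta_e)$. This is a fixed linear combination of products of a monomial in $\Delta_e,\bar\Delta_e$ and moments of $\Delta$, of total degree $a+b$. H\"older's inequality gives the bound. For Gaussian noise these are the complex Hermite polynomials, which are orthogonal with squared norms $a!\,b!\,L^{-a-b}$. This proves the lemma.

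Only boundedly many $\alpha$ with $|\alpha|\le2p$ share a support. Hence
\begin{equation}\label{orth}
 \E\Big|\sum_\alpha b_\alpha\eta_\alpha\Big|^2\le C\sum_\alpha|b_\alpha|^2\E|\eta_\alpha|^2
\end{equation}
whenever variables $\eta_\alpha$ with different supports are orthogonal.

Call $\alpha\ne0$ {\em simple} if no entry occurs more than once in $\Z^\alpha$, conjugates included. Call it {\em radial} if $\Z^\alpha=|z_e|^2$ for some $e$, and {\em exceptional} if it is neither. A {\em flattening} of a tensor is the matrix obtained by dividing its slots into two nonempty groups.

\begin{lemma}\label{derivatives}
Let $n\le MN$ and $\|\D\|,\|\D'\|\le\nu\sqrt N$ with $\nu\ge1$.
\begin{enumerate}
\item For $k\geq1$, $\|F^{(k)}(\D)\|_2\le C\nu^{2p}$ and $\|F^{(k)}(\D)-F^{(k)}(\D')\|_2\le C\nu^{2p}\|\D-\D'\|/\sqrt N$.
\item For $k\ge2$, every flattening of $F^{(k)}(\D)$ has operator norm at most $C\nu^{2p}/\sqrt{nN}$. In particular, for every $e$,
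$\sum_{|\alpha|\ge2,\ \alpha_e\ne0}|c_\alpha|^2\le C\nu^{4p}/(nN)$.
\item $\sum_{\alpha\text{ exceptional}}|c_\alpha|^2\le C\nu^{4p}/N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix which slots are conjugated. By the product rule, this part of $F^{(k)}$ is a sum of boundedly many tensors which, after reordering the slots, have the form
\begin{equation}\label{cycle}
 \sqrt{N/n}\;N^{-k/2}\prod_{t=1}^k{\bf B}_t(l'_t,l_{t+1}),\qquad l_{k+1}=l_1 .
\end{equation}
Here slot $t$ carries the entry $e_t=(i_t,j_t)$. The pair $(l_t,l'_t)$ is $(i_t,j_t)$ for an unconjugated slot and $(j_t,i_t)$ for a conjugated one. The ${\bf B}_t$ are alternating products of $\A$ and $\A^H$, possibly identity matrices, of total length $2p-k$.

Each of the $2k$ indices occurs exactly once in (\ref{cycle}), so its Euclidean norm is $\sqrt{N/n}N^{-k/2}\prod_t\|{\bf B}_t\|_2$. We have $\|{\bf B}_t\|_2\le C\sqrt N\|{\bf B}_t\|$ for all $t$, and $\|{\bf B}_t\|_2\le\sqrt n\|{\bf B}_t\|$ for the factor containing $i_1$. This proves the first bound in 1). The second follows by changing one factor at a time.

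A flattening of (\ref{cycle}) is a tensor product. A factor joining slots from different groups contributes $\|{\bf B}_t\|$ to its norm, and any other factor contributes $\|{\bf B}_t\|_2$. At least two factors are of the first kind. The norm is therefore at most $C\nu^{2p}\sqrt{N/n}\,N^{-k/2}N^{(k-2)/2}$. A row of a matrix has length at most the operator norm, so 2) follows.

For 3), we sum the squared modulus of (\ref{cycle}) under a constraint $e_s=e_t$ with $s\neq t$. Form the graph whose vertices are the indices and whose edges are the factors. It consists of $k$ disjoint edges before we identify $i_s$ with $i_t$ and $j_s$ with $j_t$. Afterwards it has at most $k-1$ components, unless both identified pairs were edges. That happens only if $k=2$ and exactly one slot is conjugated, which is the radial case.

In each component, choose a rooted spanning tree. Bound the factors outside the tree by their squared operator norms, and sum out the leaves one by one. A component then contributes at most the range of its root times the product of the squared operator norms. One root can be taken to be a row index. The total is at most $C\nu^{4p}(N/n)N^{-k}\,nN^{k-2}=C\nu^{4p}/N$.
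\end{IEEEproof}

For bounded $\nu,s,t$, part 3) gives
\begin{equation}\label{simpleV}
 \sum_{\alpha\text{ simple}}s^{|\alpha|}|c_\alpha|^2+t\kappa=V(\D;s,t)+O(1/N).
\end{equation}
Call a pair of centred variables $(\phi_1,\phi_2)\in\C\times\mathbb R$ {\em symmetric} if $(\ii\phi_1,\phi_2)$ has the same law. Then $\phi_1,\bar\phi_1,\phi_2$ are orthogonal. If all pairs $(\xi_{e,10},\xi_{e,11})$ are symmetric with variances $s,t$, the left side of (\ref{simpleV}) is therefore the variance of the simple and radial terms in (\ref{error}).

\begin{lemma}\label{bayes}
Let $B_L(R)$ be the Bayes risk for estimating $z$ from $z\one+x$, when $z$ is uniform on the disc $|z|\le R$. For $0<\delta<R$,
\begin{equation}\label{scalarbayes}
 \tau_L\ge B_L(R)\ge(1-\delta/R)^2\big(\tau_L-4\E[|m(x)|^2;\,|m(x)|>\delta]\big).
\end{equation}
Let $\D=\D^0+\Z$, where the entries of $\Z$ are independent and uniform on this disc. Then every estimator $\widehat F$ satisfies
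\begin{equation}\label{matrixbayes}
 \|\widehat F-F(\D)\|_2\ge\sqrt{B_L(R)}\,\big(\sqrt{w_1(\D^0)}-C\Gamma\big),
\end{equation}
where $\Gamma=\E\|F^{(1)}(\D)-F^{(1)}(\D^0)\|_2+\sum_{k=2}^{2p}R^{k-1}\E\|F^{(k)}(\D)\|_2$.
\end{lemma}
\begin{IEEEproof}
The upper bound in (\ref{scalarbayes}) is the risk of $T$. For the lower bound we follow~\cite{gs}. Write an estimator as $m-\psi(m,r)$, and substitute $z'=z+m(x)$. Its Bayes risk is at least
\[
 \frac1{\pi R^2}\int_{|z'|\le R-\delta}\E\big[|m(x)-\psi(z',r(x))|^2;\,|m(x)|\le\delta\big]\,dz'.
\]
Projecting $\psi$ onto the disc of radius $\delta$ does not increase the integrand. After this, the expectation over the whole space is at least $\tau_L$, and $|m-\psi|\le2|m|$ on the omitted event. This gives (\ref{scalarbayes}).

Next, let $q_e(z)=\E[F\mid z_e=z]$ and $S_e=q_e(z_e)-\E[q_e(z_e)\mid y_e]$. The $S_e$ are independent, are orthogonal to all functions of the data, and satisfy $\E[FS_e]=\E S_e^2$. The Cauchy--Schwarz inequality against $\sum_eS_e$ gives $\E(\widehat F-F)^2\ge\sum_e\E S_e^2$.

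Write $q_e(z)=2\re(a_e(\D^0)z)+\tilde q_e(z)$, and let $b_e$ be the Lipschitz constant of $\tilde q_e$ on the disc. By the invariance under $\ii$, the linear part contributes to $S_e$ a term of squared norm $2|a_e|^2B_L(R)$. Comparison with $\tilde q_e(\E[z_e\mid y_e])$ shows that the other part contributes a term of squared norm at most $b_e^2B_L(R)$. Finally, expand the derivative of $F$ in the single coordinate $e$ around $\D$, and take expectations. This gives $(\sum_eb_e^2)^{1/2}\le C\Gamma$. The triangle inequality now gives (\ref{matrixbayes}).
\end{IEEEproof}
In particular, $B_L(R)\to\tau_L$ as $R\to\infty$.

\section{The proofs of Theorems~\ref{finite} and~\ref{manyobs}}
\subsection{Theorem~\ref{finite}}
Unbiasedness is part of Lemma~\ref{expansion}. Also $v^*>0$, since $\widehat D^*_p$ is a nonconstant polynomial of a matrix with a density.

Apply Lemma~\ref{bayes} with $\D^0=t\D^1$, where $\D^1\ne0$, $R$ is fixed, and $t\to\infty$. Then $\sqrt{w_1(\D^0)}$ has exact order $t^{2p-1}$. Both $\Gamma$ and the $c_\alpha$ with $|\alpha|\ge2$ are $O(t^{2p-2})$. By (\ref{error}), $nNv^*(\D)\sim\tau_Lw_1(\D^0)$ uniformly on the support of the prior. The left side of (\ref{exactminimax}) is thus at least $B_L(R)/\tau_L$. Letting $R\to\infty$ gives the lower bound $1$, which $\widehat D^*_p$ attains.

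Now let the noise be Gaussian. Multiply the stacked matrix on both sides by fixed unitary matrices which send the constant block vectors to the first block, and divide by $\sqrt L$. The result has mean $\D\oplus{\bf 0}$ and i.i.d. Gaussian noise of variance $1/L$. By~\cite[Lemma 1]{ryan}, $\sqrt{nN}$ times the stacking estimator is a polynomial in this matrix which is unbiased for $\sqrt{N/n}\,\Tr(({\bf MM}^H/N)^p)$, whatever the mean ${\bf M}$ is. Such a polynomial is unique, since Gaussian convolution is invertible on polynomials.

As in Lemma~\ref{expansion}, it follows that $nNv_{L_1,L_2}=\sum_{\alpha\ne0}\alpha!|c_\alpha|^2L^{-|\alpha|}$, where the Taylor coefficients are now taken at $\D\oplus{\bf 0}$. The terms supported in the first block add up to $nNv^*$. The remaining sum is positive, since it contains the term $|z_e|^{2p}$ for an entry outside that block. For $p=1$ it consists of $nN(L-1)$ terms equal to $1/(nNL^2)$.

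For $p\ge2$, let $\Z_1$ and $\Z_2$ be the off-diagonal blocks of the increment, of sizes $n\times N(L_2-1)$ and $n(L_1-1)\times N$. The expansion contains
\[
 \frac p{\sqrt{nN}}\Big(\Tr\big((\A\A^H)^{p-1}\Z_1\Z_1^H\big)+\Tr\big((\A^H\A)^{p-1}\Z_2^H\Z_2\big)\Big).
\]
The squared moduli of these coefficients add up to $p^2D_{2p-2}(L_2-1+\frac nN(L_1-1))$. This proves (\ref{gap}).

\subsection{Theorem~\ref{manyobs} for known noise}
Let $\delta=L^{-1/3}$. By the Marcinkiewicz--Zygmund and Jensen inequalities, every $L^q$ norm of $m(x)$ and of $\Delta$ is $O(L^{-1/2})$. Their moments over the events $|m(x)|>\delta$ and $|\Delta|>\delta$ are therefore smaller than any power of $1/L$, and hence are $o(\tau_L)$. For $k\ge2$ we get
\[
 \E|\Delta|^{2k}\le\delta^{2k-2}\tau_L+o(\tau_L)=o(\tau_L).
\]
The linear terms of (\ref{error}) have variance $\tau_Lw_1$. By (\ref{orth}) and Lemmas~\ref{expansion} and~\ref{derivatives}, the other terms have variance $o(\tau_L)$. Thus $nNv^*(\D)=\tau_L(w_1(\D)+o(1))$, uniformly for $\|\D\|\le(M+1)\sqrt N$. On the ball defining ${\cal R}_\epsilon$ we have $w_1(\D)=w_1(\D^0)+O(\epsilon)$. This proves the variance formula and the upper bound.

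For the lower bound, use Lemma~\ref{bayes} with $R=L^{-1/4}$, so that $B_L(R)\sim\tau_L$. For independent centred entries bounded by $R$,
\[
 P(\|\Z\|>tR\sqrt N)\le Ce^{-ct^2N}\qquad(t\ge C)
\]
by~\cite[Theorem 4.4.5]{vershynin}. Lemma~\ref{derivatives} now gives $\Gamma=O(R)$, so the Bayes risk is at least $\tau_L(w_1(\D^0)-o(1))$.

It remains to discard the event that $\D$ lies outside the ball. We may truncate any estimator to the range of $F$ on the ball, so that $|\widehat F|\le C\sqrt{nN}$. Also $\E F^4\le C(nN)^2$. By the Cauchy--Schwarz inequality, the event contributes at most $CN^2\exp(-c\epsilon^2N\sqrt L)$. This is $o(\tau_L)$ uniformly in $N$.

\subsection{Theorem~\ref{manyobs} for unknown noise}
Choose a list of block lengths $\ell_j\le j$ and continuous functions $\psi_j$ on $\C^{\ell_j}$, with $|\psi_j|\le j$ and $\psi_j(\ii r)=\ii\psi_j(r)$. We arrange that, for each length, the list is uniformly dense among the compactly supported continuous functions with this symmetry. Each $T_j=m-\psi_j(r)$ is unbiased for every $\mu$. The numbers $s_j=\ell_j\Var(T_j)$ satisfy $s_j\le4j^3$ and $\inf_js_j=\tau_\infty$.

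Set aside the first $\lceil\sqrt L\rceil$ observations. For $j\le\log L$, estimate $s_j$ from the sample variance of $T_j$ over disjoint blocks of these observations of one entry. The mean squared error is at most $Cj^7/\sqrt L$, so the largest of the errors tends to zero in mean. The index $J$ with the smallest estimate therefore satisfies $\E s_J\to\tau_\infty$.

Condition on $J$. Divide the other observations into $B\sim L/\ell_J$ blocks. For a given entry, let $t_1,\dots,t_B$ be the values of $T_J$ on the blocks. Let $G_e(z^a\bar z^b)$ be the average of $t_{k_1}\cdots t_{k_a}\bar t_{k_{a+1}}\cdots\bar t_{k_{a+b}}$ over distinct indices. This is a rule, and $\xi_{e,ab}$ is the same average with $t_k-d_e$ in place of $t_k$.

Products over different index sets are orthogonal. With $v=s_J/(\ell_JB)\le C\log^3L/L$, we therefore have $\E|\xi_{e,10}|^2=v$, $\E\xi_{e,10}^2=0$ and $\E|\xi_{e,ab}|^2\le Cv^{a+b}$. By (\ref{orth}) and Lemma~\ref{derivatives}, $\widehat F$ is conditionally unbiased with conditional variance $vw_1+O(v^{3/2})$. Taking the expectation over $J$ completes the proof.

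\section{The proof of Theorem~\ref{fewobs}}\label{appfew}
The formula for $v^*$ follows from (\ref{error}) and (\ref{simpleV}), since the exceptional terms have norm $O(N^{-1/2})$. For (\ref{mainformula}), write $a_e=a_e(\D^0)$, and define the set of {\em heavy} entries
\[
 {\cal H}=\{e:\ nN|a_e|^2>K\}.
\]
The sum of $|a_e|^2$ over any row or column is at most $C/n$. Hence ${\cal H}$ has at most $CN/K$ entries in each row and column, and $|{\cal H}|\le CnN/K$.

\subsection{The upper bound}
Choose $u_1,u_2\in{\cal N}$ for which
\[
 s=\E|\Delta+u_1(x)|^2,\qquad t=\E\big||\Delta|^2-\tau_L+u_2(x)\big|^2
\]
are close to $\beta_L$ and $\gamma_L$. By averaging, we may assume that $u_1(\ii y)=\ii u_1(y)$, that $u_2(\ii y)=u_2(y)$, and that $u_2$ is real. Constants in this subsection may depend on $u_1,u_2$. Take $K=1/\epsilon$.

For entry $e$, use the shifted parameter $z_e=d_e-d_e^0$ and the shifted data $y=y_e-d^0_e\one$. On heavy entries we use the Pitman rule. On the others we use
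\begin{equation}\label{localrule}
 G_eq=({\cal A}q)(T(y))+\partial q(0)u_1(y)+\bar\partial q(0)\overline{u_1(y)}+\partial\bar\partial q(0)u_2(y).
\end{equation}
For every $e$, let $\xi^0_{e,ab}$ be the function of $x_e$ which (\ref{localrule}) yields when $z_e=0$. The pair $(\xi^0_{e,10},\xi^0_{e,11})$ is symmetric with variances $s,t$.

Under (\ref{localrule}), $\xi_{e,ab}$ differs from its Pitman version by terms $P(z_e)u(z_e+m(x_e),r(x_e))$, with $P$ a polynomial and $u\in{\cal N}$. These terms and their gradients in $z_e$ are bounded by $C(1+|m(x_e)|)^{2p}$. Hence all $\xi_{e,ab}$ have bounded norms, and
\[
 \|\xi_{e,ab}-\xi^0_{e,ab}\|_2\le C|z_e|\qquad(e\notin{\cal H}).
\]

Let $\|\D-\D^0\|\le\epsilon\sqrt N$, so that $\sum_e|z_e|^2\le\epsilon^2nN$. We make three changes in (\ref{error}), and bound the squared norm of each by (\ref{orth}) and Lemma~\ref{derivatives}:
\begin{enumerate}
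\item Replacing $c_\alpha(\D)$ by $c_\alpha(\D^0)$ costs $C\epsilon^2$.
\item Replacing $\xi_\alpha$ by $\xi^0_\alpha$ for $|\alpha|\ge2$ costs $\frac C{nN}(\sum_e|z_e|^2+|{\cal H}|)\le C\epsilon$.
\item Doing the same in the linear terms outside ${\cal H}$ costs $\frac{CK}{nN}\sum_e|z_e|^2\le C\epsilon$.
\end{enumerate}
In the resulting sum, the simple and radial terms are orthogonal. The linear terms on ${\cal H}$ carry the variance $\tau_L$ in place of $s$. By (\ref{simpleV}),
\[
 {\cal R}_\epsilon\le V(\D^0;s,t)+(\tau_L-s)\lambda_{1/\epsilon}(\D^0)+C(\sqrt\epsilon+N^{-1/2}).
\]
Let $N\to\infty$, then $\epsilon\to0$, and finally $(s,t)\to(\beta_L,\gamma_L)$.

\subsection{A prior for one entry}
Let $\pi_\rho$ be the probability density on $\C$ proportional to $(1+|z|/\rho)^{-8p-3}$, where $0<\rho\le1$. Let $z\sim\pi_\rho$ and $y=z\one+x$. Define ${\cal K}:L^2(y)\to L^2(\pi_\rho)$ by ${\cal K}g=\E[g(y)\mid z]$.

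\begin{lemma}\label{priorlemma}
Assume (H). If ${\cal K}g_1=z$ and ${\cal K}g_2=|z|^2-\E|z|^2$, then $\E|g_1|^2\ge\beta_L$ and $\E|g_2|^2\ge\gamma_L$.
\end{lemma}
\begin{IEEEproof}
We first show that ${\cal N}$ is dense in $\ker{\cal K}$. The inequality $\pi_\rho(z+z')\le(1+|z'|/\rho)^{8p+3}\pi_\rho(z)$ has three consequences:
\begin{itemize}
\item Translations in $m$ on $L^2(y)$, and translations on $L^2(\pi_\rho)$, have polynomially bounded norms and are strongly continuous.
\item The density of $m(y)$ is at most a constant times $\pi_\rho$.
\item Its conditional density given $r$ is at least $c(r)\pi_\rho$, with $c(r)>0$.
\end{itemize}
Let $u\in\ker{\cal K}$. By the last point, the norm $\ell(r)$ of $u(\cdot,r)$ in $L^2(\pi_\rho)$ is finite almost surely.

Convolve $u$ in $m$ with a Schwartz approximate identity whose Fourier transform has compact support. This gives $u'\in\ker{\cal K}$, as close to $u$ as we wish. By the Cauchy--Schwarz inequality, each derivative of $u'$ in $m$ is at most $\ell(r)$ times a polynomial in $|m|$. Take a Schwartz function $\chi$ with $\chi(0)=1$ and compactly supported Fourier transform, and set
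\[
 u_t=\chi(m/t)\,1\{\ell(r)\le t\}\,u',\qquad t\ge1 .
\]
Then $u_t\to u'$ in $L^2(y)$. Each $u_t$ is Schwartz in $m$ uniformly in $r$, with Fourier transform supported in a compact set $\Omega$ which does not depend on $t$. Consequently
\[
 b_t(z)={\cal K}u_t(z)=\int_\Omega e^{\ii\langle\omega,z\rangle}\hat b_t(\omega)\,d\omega
\]
is a Schwartz function, and $b_t\to0$ in $L^2(\pi_\rho)$. Here $\langle\cdot,\cdot\rangle$ is the real inner product.

We now remove this bias. For $\theta\in\C^L$, the function
\[
 \varphi_\theta(\omega)=\E\exp\big(\ii\langle\omega,m(x)\rangle+\ii\langle\theta,r(x)\rangle\big)
\]
is smooth. At $\omega=\sum_\ell\theta_\ell$ it is the product of the values of the characteristic function of $\mu$ at the $\theta_\ell$. By (H) and a partition of unity, there are finitely many $\theta^j$ and $\eta_j\in C_c^\infty$ with $\sum_j\eta_j\varphi_{\theta^j}=1$ on $\Omega$. Put
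\[
 f_t(m,r)=\sum_je^{\ii\langle\theta^j,r\rangle}\int e^{\ii\langle\omega,m\rangle}\eta_j(\omega)\hat b_t(\omega)\,d\omega .
\]
Then ${\cal K}f_t=b_t$. Each integral is the convolution of $b_t$ with a fixed Schwartz function, so the first two points give $f_t\to0$ in $L^2(y)$. Thus $u_t-f_t$ lies in ${\cal N}$ and converges to $u'$. This proves the density.

It now suffices to treat $g_1=T+u$ and $g_2=|T|^2-\tau_L-\E|z|^2+u$ with $u\in{\cal N}$. Their conditional variances given $z$ are
\[
 \E|\Delta+u(z\one+x)|^2,\qquad
 \E\big||\Delta|^2-\tau_L+2\re(\bar z\Delta)+u(z\one+x)\big|^2 .
\]
The space ${\cal N}$ is invariant under translation in $m$ and under $y\mapsto\ii y$. So the first quantity is at least $\beta_L$. In the second, average the expression inside the modulus over the four rotations of $x$. This removes $\re(\bar z\Delta)$ and does not increase the norm, so the second quantity is at least $\gamma_L$.
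\end{IEEEproof}

From now on, $g_1,g_2$ are the solutions of least norm. By uniqueness, $g_1(\ii y)=\ii g_1(y)$, $g_2(\ii y)=g_2(y)$, and $g_2$ is real. The pair is thus symmetric. Both functions are orthogonal to $\ker{\cal K}$, so they lie in the closure of the range of the adjoint $h\mapsto\E[h(z)\mid y]$. Given $\eta>0$, we can therefore choose bounded centred $h_1,h_2$, with $h_2$ real, such that
\begin{equation}\label{approx}
 \tilde g_j=\E[h_j(z)\mid y]\quad\text{satisfies}\quad\|\tilde g_j-g_j\|_2\le\eta .
\end{equation}

\subsection{A prior for the matrix}
Let $K\to\infty$ so slowly that $K\le\sqrt N$ and $\lambda_K(\D^0)\to\lambda$. Fix $R$ and $\rho$. Let $\D=\D^0+\Z$, where the $z_e$ are independent, uniform on the disc of radius $R$ for $e\in{\cal H}$, and distributed as $\pi_\rho$ otherwise. We again subtract $d^0_e\one$ from $y_e$. Below, $C$ does not depend on $R,\rho,\eta$, but the terms $o(1)$ may.

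We use three facts on matrices with independent centred entries, applied to real and imaginary parts. Lata{\l}a's theorem~\cite{latala} states that
\[
 \E\|\Z\|\le C\Big(\max_i\big(\textstyle\sum_j\E|z_{ij}|^2\big)^{1/2}+\max_j\big(\sum_i\E|z_{ij}|^2\big)^{1/2}+\big(\sum_e\E|z_e|^4\big)^{1/4}\Big).
\]
The Hoffmann-J{\o}rgensen inequality~\cite[Chapter 6]{lt} gives $\E\|\Z\|^q\le C_q((\E\|\Z\|)^q+\E\max_e|z_e|^q)$. Finally, a $k\times k$ matrix of real i.i.d. entries with unit variance and finite fourth moment has norm $(2+o_P(1))\sqrt k$~\cite{ybk}.

The matrix $\Z$ differs from a matrix with i.i.d. entries only on ${\cal H}$. By the first fact, the difference has expected norm $o(\sqrt N)$. Hence
\[
 (\E\|\Z\|^{8p})^{1/8p}\le(C\rho+o(1))\sqrt N,\qquad P(\|\Z\|>C\rho\sqrt N)\to0 .
\]
Take $\rho<\epsilon/C$, so that $\D$ lies in the ball with probability tending to one.

Let $\tilde c_\alpha=\E c_\alpha(\D)$ and $\tilde a_e=\E a_e(\D)$. By Jensen's inequality, the tensors $\E F^{(k)}(\D)$ satisfy the norm bounds of Lemma~\ref{derivatives} with $\nu\le C$, and
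\begin{equation}\label{close}
 \sum_{\alpha\ne0}|\tilde c_\alpha-c_\alpha(\D^0)|^2\le C\rho^2+o(1).
\end{equation}
Let ${\cal H}'={\cal H}\cup\{e:nN|\tilde a_e|^2>4K\}$. Then $|{\cal H}'|=o(nN)$. On ${\cal H}'\setminus{\cal H}$ we have $|a_e|\le|\tilde a_e-a_e|$, so
\begin{equation}\label{extra}
 2\sum_{e\in{\cal H}'}|a_e|^2\le\lambda+C\rho^2+o(1).
\end{equation}

For pairs $\phi_e=(\phi_{1,e},\phi_{2,e})\in\C\times\mathbb R$, define the real polynomial
\[
 Q(\phi)=\sum_{\alpha\text{ simple}}\tilde c_\alpha\phi_1^\alpha+\sum_{\alpha\text{ radial}}\tilde c_\alpha\phi_{2,e(\alpha)},
\]
where $e(\alpha)$ is the entry in the support of $\alpha$, and both sums are restricted to supports disjoint from ${\cal H}'$. Set
\[
 F_0=Q(z,|z|^2-\E|z|^2),\quad S=Q(h(z)),\quad G=Q(g(y)),\quad\tilde G=Q(\tilde g(y)),\quad
 \Lambda=\sum_{e\in{\cal H}'}2\re(\tilde a_ez_e).
\]

Let ${\cal A}_e$ be defined as ${\cal A}$, with $z_e$ in place of $\Delta$. The $\tilde c_\alpha$ are the Taylor coefficients at $\D^0$ of $\E F(\cdot+\Z)$. Applying $\bigotimes_e{\cal A}_e$ to this polynomial recovers $F$. Hence $F(\D)-\E F$ has the form (\ref{error}), with coefficients $\tilde c_\alpha$ and with $\xi_{e,ab}=({\cal A}_ez^a\bar z^b)(z_e)$. By (\ref{orth}) and Lemma~\ref{derivatives}, the exceptional terms are negligible. So are the terms of degree at least two whose support meets ${\cal H}'$. Thus
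\begin{equation}\label{decomp}
 \|F(\D)-\E F-F_0-\Lambda\|_2\to0,\qquad\|F_0\|_2\le C\rho .
\end{equation}

Write $Y$ for all the data. Since $Q$ is multilinear over the entries, $\E[G\mid\Z]=F_0$ and $\E[S\mid Y]=\tilde G$. Together with (\ref{orth}) and (\ref{approx}), this gives
\begin{equation}\label{duality}
 \E[F_0S]=\E[GS]=\E[G\tilde G],\qquad\|G-\tilde G\|_2\le C\eta .
\end{equation}
The terms of $G$ are orthogonal. Lemma~\ref{priorlemma}, (\ref{simpleV}), (\ref{close}) and (\ref{extra}) therefore give
\begin{equation}\label{Gnorm}
 \|G\|_2^2\ge V(\D^0;\beta_L,\gamma_L)-\beta_L\lambda-C\rho-o(1).
\end{equation}

\begin{lemma}\label{clt}
Let $\phi^1,\dots,\phi^l$ be arrays of centred pairs which are jointly i.i.d. over $e\notin{\cal H}'$, with a fixed law and finite third moments. Along any subsequence on which its covariance matrix converges, $(Q(\phi^1),\dots,Q(\phi^l))$ converges in law to the centred Gaussian vector with that covariance.
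\end{lemma}
\begin{IEEEproof}
Consider a real linear combination of the $Q(\phi^j)$. Express the real and imaginary parts of the $\phi^j_e$ in an orthonormal basis of their span. The combination becomes a multilinear polynomial with symmetric kernels $f_1,\dots,f_{2p}$ of bounded Euclidean norm. The entries of $f_1$ are $O(\sqrt{K/(nN)})=o(1)$.

For $k\ge2$, the kernel $f_k$ is a finite sum of tensors obtained from $\E F^{(k)}$ in three steps. We delete the positions with a repeated entry, restrict each slot to the complement of ${\cal H}'$, and apply in each slot a linear map of bounded norm. The deleted exceptional positions have Euclidean norm $O(N^{-1/2})$. The deleted radial positions form a block diagonal matrix of operator norm $O((nN)^{-1/2})$. By Lemma~\ref{derivatives}, every flattening ${\bf M}$ of $f_k$ thus has $\|{\bf M}\|\to0$.

It follows that the influences tend to zero uniformly, the influence of $e$ being the sum of the squared coefficients which involve $e$. The invariance principle~\cite[Section 3]{moo} applies to multilinear polynomials of bounded degree and variance, with vanishing influences, in independent copies of a centred orthonormal family with finite third moments. It says that replacing these variables by independent standard Gaussians does not change the limit law.

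For Gaussian variables, homogeneous components with convergent variances converge jointly to independent Gaussians if all nontrivial contractions of each kernel with itself tend to zero~\cite{np,pt}. These contractions are the matrices ${\bf MM}^T$, and $\|{\bf MM}^T\|_2\le\|{\bf M}\|\|{\bf M}\|_2\to0$. We conclude by passing to subsequences and using the Cram\'er--Wold device.
\end{IEEEproof}

\subsection{The lower bound}
Consider estimators $\widehat F$ whose maximal risks on the ball converge to a finite number ${\cal R}$ along a subsequence. We may assume that $V(\D^0;\beta_L,\gamma_L)$ converges to a number $V$. We must show that ${\cal R}\ge V+(\tau_L-\beta_L)\lambda$. Put
\[
 U=\widehat F-\E F-\E[\Lambda\mid Y],\qquad W=\Lambda-\E[\Lambda\mid Y].
\]
By (\ref{decomp}), $\widehat F-F=U-F_0-W+o_P(1)$. In particular, $U$ is tight. Pass to a further subsequence on which $(U,W,F_0,S,\tilde G)$ converges in law, and the second moments of $(W,F_0,S,\tilde G,G)$ converge. We keep the same letters for the limit variables. They have three properties.

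First, $(F_0,S,\tilde G)$ is centred Gaussian, by Lemma~\ref{clt}. Let $\theta=\E[F_0S]$ and $I=\E\tilde G^2$.

Second, $S-\tilde G$ is independent of $(U,\tilde G)$. To see this, let $\Z'$ be a conditionally independent copy of $\Z$ given $Y$, and let $S'=Q(h(z'))$. The variables $S-\tilde G$ and $S'-\tilde G$ are uncorrelated. By Lemma~\ref{clt} they are asymptotically independent. Hence, for real $\omega$,
\[
 \Var\big(\E[e^{\ii\omega(S-\tilde G)}\mid Y]\big)=\E e^{\ii\omega(S-S')}-|\E e^{\ii\omega(S-\tilde G)}|^2\to0 .
\]
The claim follows, since $U$ and $\tilde G$ are functions of $Y$.

Third, $W$ is independent of $S$, and $\E[W\mid U,F_0,S]=0$. Both statements hold before the limit, because $F_0$ and $S$ involve only entries outside ${\cal H}'$. They pass to the limit because $W$ is a sum of independent centred terms and has bounded fourth moment. Keeping only the terms from ${\cal H}$ and using (\ref{close}), we also get
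\begin{equation}\label{Wnorm}
 \E W^2\ge B_L(R)\lambda-C\rho .
\end{equation}

Before the limit, $S$ is a function of $\D$, and the risk bound holds at every $\D$ in the ball. Fatou's lemma therefore gives, in the limit,
\[
 \E[f(S)(U-F_0-W)^2]\le{\cal R}\,\E f(S)
\]
for all bounded continuous $f\ge0$. By monotone convergence this holds for $f(S)=e^{tS}$, for every real $t$. Let $\E_t$ be the expectation under the law with density proportional to $e^{tS}$. By the third property,
\[
 \E_t(U-F_0)^2+\E W^2\le{\cal R}.
\]
By the first property, $F_0$ has mean $t\theta$ under this law, and its variance is unchanged. Hence, for all $t$,
\[
 \big(\E_t(U-t\theta)^2\big)^{1/2}\le({\cal R}-\E W^2)^{1/2}+C\rho .
\]
By the second property, the likelihood ratio of $(U,\tilde G)$ is $\exp(t\tilde G-t^2I/2)$. So $U$ is a randomized estimator of $t\theta$ from one observation $\tilde G\sim N(tI,I)$. If $I>0$, the minimax risk in this problem is $\theta^2/I$, and (\ref{duality}) gives $|\theta|/\sqrt I\ge\lim\|G\|_2-C\eta$. Therefore
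\[
 ({\cal R}-\E W^2)^{1/2}\ge\lim\|G\|_2-C\eta-C\rho .
\]
If $I=0$, then $\lim\|G\|_2\le C\eta$, and the same inequality holds trivially. With (\ref{Gnorm}) and (\ref{Wnorm}) we obtain
\[
 {\cal R}\ge V-\beta_L\lambda+B_L(R)\lambda-C(\eta+\rho).
\]
Let $\eta,\rho\to0$ and $R\to\infty$. This gives the lower bound for every fixed $\epsilon>0$, and completes the proof.

\end{document}
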